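# Exact Minimax Iteration Complexity of Nonconvex Stochastic Optimization at Every Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imaizumi and Iiduka bounded the number of iterations that stochastic gradient descent (SGD) needs as a function of the batch size $b$, and derived a critical batch size from that bound. We ask how much any other optimizer can gain. Their proof uses smoothness only through the descent inequality. Under that inequality, we show that the best randomized optimizer needs exactly
$$\left\lceil\left(\frac{2L\Delta}{\epsilon^2}-1\right)\left(1+\frac{\sigma^2}{b\epsilon^2}\right)\right\rceil$$
iterations, and that SGD attains this number. The formula is non-asymptotic, holds for every $b$, and needs only additive Gaussian noise. Adaptive batch sizes do not help, so the hyperbolic trade-off between steps and samples proposed by McCandlish et al. is a minimax law. We extend the result to blockwise curvature and noise. For the smaller class with an $L$-Lipschitz gradient, we show that every optimizer needs $(\frac12-o(1))L\Delta\sigma^2/\epsilon^4$ stochastic gradients, which is within a factor of four of SGD.

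## 1 Introduction

### 1.1 Background

The cost of training a model has two parts: the number of iterations $K$, and the stochastic first-order oracle (SFO) complexity $N=Kb$. Experiments show that enlarging the batch reduces $K$ almost proportionally at first, and hardly at all beyond a critical size [3, 4]. McCandlish et al. [4] described this by a hyperbola in the $(K,N)$-plane, which they obtained from a local quadratic model of one SGD step. The observed curves depend on the optimizer [3, 5].

Ghadimi and Lan [2] showed that SGD reaches gradient norm $\epsilon$ with about $2L\Delta\sigma^2/\epsilon^4$ stochastic gradients. Here $L$ is the smoothness constant, $\Delta$ is the initial gap, and $\sigma^2$ is the variance. Arjevani et al. [7], building on Carmon et al. [6], proved that this order is optimal. Their hard function loses a factor $12\cdot152\cdot23^2\approx10^6$ in the constant [7, Lemmas 2 and 3]. Drori and Shamir [8] obtained the constant $\frac14$, but only for SGD with adaptive step sizes and averaging.

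Exact results are known for deterministic smooth convex minimization [9], for gradient descent on nonconvex functions [10], and for SGD on convex functions [11]. We know of no exact formula that covers all optimizers and all batch sizes in the nonconvex stochastic setting.

### 1.2 Motivation

Imaizumi and Iiduka [1] showed that SGD with learning rate $\alpha<2/L$ reaches precision $\epsilon$ within
$$K_\alpha(b)=\frac{C_1b}{\epsilon^2b-C_2},\qquad C_1=\frac{2\Delta}{(2-L\alpha)\alpha},\quad C_2=\frac{L\sigma^2\alpha}{2-L\alpha}\tag{1}$$
iterations. The product $bK_\alpha(b)$ is smallest at $b^\star=2C_2/\epsilon^2$, where it equals $4C_1C_2/\epsilon^4$. They also reported that SGD at a critical batch size outperformed momentum and adaptive methods in experiments.

Does (1) describe the optimization problem, or only one analysis of one method? Lower bounds with large hidden constants cannot tell us, because the choice of $b$ near $b^\star$ affects only a constant factor. Even the sharp leading constant of the SFO complexity would not suffice, since it does not locate the bend in the curve. We need the iteration complexity at each batch size.

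### 1.3 Contribution

#### 1.3.1 Exact iteration complexity

Under the descent inequality, we determine the best attainable precision for every number of iterations and every batch-size schedule (Theorems 3.1 and 3.2). The optimizer may be randomized, may inspect each sample separately, and may spread a batch over different points. The upper bound is the classical one [1, 2]. Our contribution is the matching lower bound.

#### 1.3.2 Critical batch size for all optimizers

The hyperbola of [4] bounds every optimizer, including those that choose batch sizes adaptively, and its bend is at $b=\sigma^2/\epsilon^2$ (Theorem 3.2). When curvature and noise differ between parameter blocks, the optimal curve is given by a convex allocation problem (Theorem 3.3).

#### 1.3.3 SFO complexity under a Lipschitz gradient

The hard functions behind these results have large negative curvature. For functions with an $L$-Lipschitz gradient, a second construction gives the constant $\frac12$ (Theorem 3.4). This improves on [7], and also on the SGD-specific bound in [8].

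**Table 1.** Lower bounds. SGD attains the third row, and has SFO complexity $(2+o(1))L\Delta\sigma^2/\epsilon^4$.

| Reference | Functions | Optimizers | Lower bound |
|---|---|---|---|
| [7] | Lipschitz gradient | all | $N\ge cL\Delta\sigma^2/\epsilon^4$, $c\lesssim10^{-6}$ |
| [8] | Lipschitz gradient | SGD with averaging | $N\ge(\frac14-o(1))L\Delta\sigma^2/\epsilon^4$ |
| Theorem 3.2 | descent inequality | all | $K\ge(2L\Delta/\epsilon^2-1)(1+\sigma^2/(b\epsilon^2))$ |
| Theorem 3.4 | Lipschitz gradient | all | $N\ge(\frac12-o(1))L\Delta\sigma^2/\epsilon^4$ |

Several tools come from earlier work. Hard functions built from maxima of linear forms go back to Nemirovski and Yudin [12], and Kornowski and Shamir [13] used nonsmoothness to hide stationary points. Theorem 3.4 follows the probabilistic zero-chain method of [7], with the random rotation and soft projection of [6] and the regularization of Lasry and Lions [14]. The new ingredients are a tree of quadratics, for Theorem 3.1, and a chain whose undiscovered gradient has $\ell_1$ norm at most one, for Theorem 3.4.

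## 2 Nonconvex Optimization and First-order Optimizers

### 2.1 Function classes

Fix $L,\Delta,\sigma>0$. We consider differentiable functions $f\colon\mathbb R^d\to\mathbb R$, in any dimension $d$, with $f(0)-\inf f\le\Delta$. We use two smoothness conditions.

**(C1)** $\nabla f$ is $L$-Lipschitz continuous.

**(C1′)** $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$.

Condition (C1) is assumed in [1]. It implies the descent inequality (C1′), which is all that the proofs in [1] use. For a $C^2$ function, (C1′) says that the largest eigenvalue of the Hessian is at most $L$.

### 2.2 Optimizers

#### 2.2.1 Conditions and algorithms

**(C2)** A query at $\theta$ returns $\mathsf G_\xi(\theta)$ for a fresh independent $\xi$, where $\mathbb E[\mathsf G_\xi(\theta)]=\nabla f(\theta)$ and $\mathbb E\|\mathsf G_\xi(\theta)-\nabla f(\theta)\|^2\le\sigma^2$.

**(C3)** In iteration $k=0,\dots,K-1$, the optimizer proposes $b_k$ points, not necessarily distinct, and then receives one answer for each. Finally it outputs $\hat\theta$, which we regard as the point proposed in iteration $K$. Its choices are measurable functions of earlier answers, the problem parameters, and a private random seed.

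As in [1], the oracle returns no function values. The *Gaussian oracle* returns $\nabla f(\theta)+\mathcal N(0,\sigma^2I/d)$.

SGD starts at $\theta_0=0$, queries $\theta_k$ exactly $b_k$ times, and sets
$$\theta_{k+1}=\theta_k-\frac{\alpha_k}{b_k}\sum_{i=1}^{b_k}\mathsf G_{\xi_{k,i}}(\theta_k).$$

#### 2.2.2 Complexities

An optimizer *has precision $\epsilon$* on a class if $\mathbb E\|\nabla f(\hat\theta)\|\le\epsilon$ for every function in the class and every oracle satisfying (C2). Let $\mathcal K_\epsilon(b)$ be the least $K$ for which some optimizer with constant batch size $b$ has precision $\epsilon$ under (C1). Define $\mathcal K'_\epsilon(b)$ in the same way under (C1′). Then $\mathcal K_\epsilon(b)\le\mathcal K'_\epsilon(b)$.

The criterion in [1] is $\min_k\mathbb E\|\nabla f(\theta_k)\|\le\epsilon$. Our lower bounds hold for all proposed points simultaneously, so they apply to that criterion as well.

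We write
$$\gamma_r(b):=\frac{br^4}{br^2+\sigma^2}\qquad(r>0,\ b\ge0).$$
This is nondecreasing in $r$, and increasing and concave in $b$.

## 3 Our Results

### 3.1 Lower bound on the norm of the full gradient

**Theorem 3.1 (Lower bound for every optimizer).** *Let $0<r^2\le R<2L\Delta$, $N\ge1$, and $\eta\in(0,1)$. There are a dimension $d$ and a distribution over $C^\infty$ functions satisfying (C1′) and $f(0)-\inf f\le\Delta$ with the following property.*

*Consider any optimizer that makes at most $N$ queries to the Gaussian oracle, with possibly adaptive batch sizes. With probability at least $1-\eta$, for every $k$ such that*
$$r^2+\sum_{j<k}\gamma_r(b_j)\le R,$$
*every point $\theta$ proposed in iteration $k$ satisfies $\|\nabla f(\theta)\|\ge(1-\eta)r$.*

The hard function is a smoothed minimum of quadratics whose centers form a random binary tree. Whenever the optimizer comes within distance about $r$ of the active center, a descendant of that center takes over. Hence the gradient stays large until the leaves are reached.

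The active center never has an unknown part longer than $r$. It follows that a batch of size $b$ reveals at most $\gamma_r(b)$ of the squared norm of any center. The leaves have squared norm almost $2L\Delta$, in units where the curvature is one.

### 3.2 Number of iterations needed by the best optimizer

**Theorem 3.2 (Exact minimax complexity).** *The following hold under (C1′), (C2), and (C3).*

*(i) Fix $b_0,\dots,b_{K-1}$. The best precision of any optimizer is the positive root $\epsilon_*$ of*
$$\epsilon_*^2+\sum_{k=0}^{K-1}\frac{\epsilon_*^4}{\epsilon_*^2+\sigma^2/b_k}=2L\Delta.\tag{2}$$
*It is attained by SGD with $\alpha_k=\epsilon_*^2/(L(\epsilon_*^2+\sigma^2/b_k))$ and a randomly selected iterate as output.*

*(ii) Let $\epsilon^2<2L\Delta$, $K_0:=2L\Delta/\epsilon^2-1$, and $B:=\sigma^2/\epsilon^2$. For every $b\ge1$,*
$$\mathcal K'_\epsilon(b)=\left\lceil K_0\left(1+\frac Bb\right)\right\rceil.$$

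*(iii) With the notation of (ii), suppose that an optimizer with adaptive batch sizes has precision $\epsilon$ and always uses at most $K\ge1$ iterations and $N\ge1$ queries. Then*
$$\frac{K_0}{K}+\frac{K_0B}{N}\le1.\tag{3}$$

*All three lower bounds hold for the Gaussian oracle.*

The boundary of (3) is $(K/K_0-1)(N/(K_0B)-1)=1$, which is the relation in [4, (2.11)]. At $b=B$, both costs are twice their limiting values $K_0$ and $K_0B$.

Minimizing (1) over $\alpha$ gives $(K_0+1)(1+B/b)$. Thus, under (C1′), no optimizer improves on the lower envelope of the curves (1) by more than the factor $1+1/K_0$. Apart from rounding, the optimal SFO complexity is $K_0(b+B)$, which increases with $b$. The interior minimum at $b^\star$ in [1] therefore comes from holding $\alpha$ fixed.

### 3.3 Number of iterations under blockwise curvature and noise

Split the parameters into $m$ known blocks of arbitrary dimensions, such as the layers of a network. In (C1′), replace $\frac L2\|y-x\|^2$ by $\sum_i\frac{L_i}2\|y^{(i)}-x^{(i)}\|^2$. In (C2), require variance at most $\sigma_i^2$ in block $i$. We assume $L_i,\sigma_i>0$ and denote the resulting complexity by $\mathcal K^{\rm blk}_\epsilon(b)$.

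**Theorem 3.3 (Blockwise complexity).** *Let*
$$\Gamma:=\min\left\{\sum_{i=1}^m\frac{v_i^2}{2L_i(v_i+\sigma_i^2/b)}\ :\ v_i\ge0,\ \sum_{i=1}^mv_i=\epsilon^2\right\}.$$
*Then*
$$\frac1\Gamma\left(\Delta-\frac{\epsilon^2}{2\min_iL_i}\right)\le\mathcal K^{\rm blk}_\epsilon(b)\le\left\lceil\frac\Delta\Gamma\right\rceil.$$
*SGD attains the upper bound with learning rate $\alpha_i=v_i/(L_i(v_i+\sigma_i^2/b))$ in block $i$, where $v$ is the minimizer.*

The ratio of the two bounds tends to one as $\epsilon\to0$, uniformly in $b$. For fixed $b$, the optimal SFO complexity is asymptotic to $2\Delta\sum_iL_i\sigma_i^2/\epsilon^4$.

The proof shows that $\alpha_i(1-L_i\alpha_i/2)$ is the same in every block. Since $L_i\alpha_i<1$, these learning rates differ by less than a factor of two, however different the $L_i$ are. Strong preconditioning is thus unnecessary for the worst-case Euclidean gradient norm.

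### 3.4 Iteration and SFO complexities under a Lipschitz gradient

**Theorem 3.4 (Lower bound under (C1)).** *Fix $L,\Delta,\sigma$. As $\epsilon\to0$, uniformly in $b\ge1$,*
$$\mathcal K_\epsilon(b)\ge(1-o(1))\frac{L\Delta}{2\epsilon^2}\max\left\{\frac13,\frac{\sigma^2}{b\epsilon^2}\right\}.$$
*Consequently,*
$$\left(\frac12-o(1)\right)\frac{L\Delta\sigma^2}{\epsilon^4}\le\min_{b\ge1}\,b\,\mathcal K_\epsilon(b)\le(2+o(1))\frac{L\Delta\sigma^2}{\epsilon^4}.$$

The SFO bound of [1] equals $8L\Delta\sigma^2/((2-L\alpha)^2\epsilon^4)$, which tends to $2L\Delta\sigma^2/\epsilon^4$ as $\alpha\to0$. Under the smoothness and oracle conditions of [1], no optimizer can improve this value by more than an asymptotic factor of four.

Some gap between (C1) and (C1′) is to be expected. Without noise, gradient descent is known to beat the descent-inequality constant under (C1) [10].

## 4 Numerical Values

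Table 2 evaluates the formulas above in the limit $\epsilon\to0$; it involves no experiments. Each of the last three rows gives a factor by which another optimizer could improve the bound $4C_1C_2/\epsilon^4$ of [1].

**Table 2.** Room for improvement over the bound at the critical batch size $b^\star$.

| | Formula | $L\alpha=0.1$ | $L\alpha=0.5$ | $L\alpha=1$ |
|---|---|---|---|---|
| $b^\star/B$ | $2L\alpha/(2-L\alpha)$ | 0.105 | 0.667 | 2 |
| (C1′), same batch size, exact | $4/(4-L^2\alpha^2)$ | 1.003 | 1.067 | 1.333 |
| (C1′), any batch size, exact | $4/(2-L\alpha)^2$ | 1.108 | 1.778 | 4 |
| (C1), any batch size, at most | $16/(2-L\alpha)^2$ | 4.432 | 7.111 | 16 |

## 5 Conclusion and future work

Under the descent inequality, tuned SGD is exactly minimax optimal for every batch-size schedule, and no adaptive schedule crosses the hyperbola (3). Under a Lipschitz gradient, its SFO complexity is within an asymptotic factor of four of the optimum.

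We have not determined the exact constant under (C1). Our constructions need a very large dimension, and our proofs do not cover oracles that return function values or let the optimizer reuse a sample. These cases are left for future work.

## Appendix A

### A.1 Lemma

The following lemma is used only for Theorem 3.4.

**Lemma A.1.** *For every integer $T\ge1$, there is $F\colon\mathbb R^T\to\mathbb R$ such that $h(x):=-\nabla F(x)$ has the following properties.*

*(a) $h$ is $1$-Lipschitz, and $F(0)-\inf F\le2T$.*

*(b) $h(x)\in[0,3]^T$ and $\langle h(x),x\rangle\le18T$.*

*(c) If $x_T=0$, then $\|h(x)\|\ge1$.*

*(d) If $x_j=0$ for all $j>k$, then $(h_j(x))_{j>k}$ is nonincreasing, vanishes for $j>k+3$, and has sum at most $1$.*

*Proof.* Let $\psi\colon\mathbb R\to\mathbb R$ interpolate the following values linearly and be constant outside $[0,5.4]$.

| $t$ | 0 | 1.4 | 2 | 3.4 | 4 | 5.4 |
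|---|---|---|---|---|---|---|
| $\psi(t)$ | 0 | 1 | 1.6 | 2.5 | 2.5 | 2.85 |

Put $q_j(t)=\psi(t-2(j-1))$ for $t\in[0,2T]$. Each $q_j$ is nondecreasing, and $q_j=0$ for $j>T$. The curve $q$ has speed at most $\sqrt{1+0.9^2+0.35^2}/1.4<1$ on each interval $[2i,2i+1.4]$, and speed $1$ on each $[2i+1.4,2i+2]$.

Define $H$ by $H(0)=0$ and $H'(s)=\min\{\max\{s,0\}/2,\,3\}$. Set
$$A(t,z)=-t+\sum_{j=1}^TH(q_j(t)-z_j),\qquad F(x)=\max_z\left\{\min_{t\in[0,2T]}A(t,z)-\frac12\|z-x\|^2\right\}.$$

(a) The function $\Theta(z)=\max_t\{\frac12\|z\|^2-A(t,z)\}$ is $\frac12$-strongly convex, and $F=\Theta^*-\frac12\|\cdot\|^2$. Hence $\nabla F(x)=z-x$, where $z=\nabla\Theta^*(x)$. For two points, $\langle z-z',x-x'\rangle\ge\frac12\|z-z'\|^2$, which shows that $\nabla F$ is $1$-Lipschitz. Since $A\ge-2T$, we have $F\ge-2T$. Since $A(0,z)\le\frac14\|z\|^2$, we have $F(0)\le0$.

(b) Apply Danskin's formula to $x\in\partial\Theta(z)$. It gives a finitely supported probability measure $\mu$ on the minimizers of $A(\cdot,z)$ such that
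$$h=x-z=\mathbb E_\mu[\phi(t)],\qquad\phi_j(t):=H'(q_j(t)-z_j)\in[0,3].$$
If $h_j>0$, then $z_j<3$ and so $x_j<6$. This proves (b).

If $x_j=0$, then $q_j(t)-z_j=q_j(t)+h_j\in[0,6]$ for all $t$. On this range $H$ is quadratic, so
$$H(q_j(t)-z_j)=\tfrac14(q_j(t)+h_j)^2,\qquad h_j=\mathbb E_\mu[q_j(t)].\tag{4}$$

(c) Let $t$ be the smallest atom of $\mu$. If $t=2T$, then (4) gives $h_T=1.6$. Otherwise the right derivative of $A(\cdot,z)$ at $t$ is nonnegative, so $\langle\phi(t),q'(t+)\rangle\ge1$ and $\|\phi(t)\|\ge1$. Each $\phi_j$ is nondecreasing, so $h\ge\phi(t)\ge0$ coordinatewise.

(d) Assume $k<T$. Shift time by $2k$ and indices by $k$, and from now on let $q$ and $h$ denote only the coordinates beyond $k$, padded with zeros. The formula for $q_j$ is unchanged. By (4), $h_1\ge h_2\ge\cdots$.

Let $t$ be the largest atom of $\mu$, and let $0\le s\le t$. We have $A(t,z)\le A(s,z)$, and the terms of $A$ from the first $k$ original coordinates are nondecreasing in time. Hence (4) gives
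$$\|q(t)\|^2-\|q(s)\|^2-4(t-s)+2\langle q(t)-q(s),h\rangle\le0.\tag{5}$$
If $t\ge5.4$, the choice $s=t-2$ makes the left side at least $\psi(t)^2-8=0.1225$, which is impossible. Thus $t<5.4$, and $h_j=0$ for $j\ge4$.

Suppose that $\|h\|_1>1$. Then $t>1.4$, and (5) with $s=1.4$ reads $Q+2\Lambda\le0$, where
$$Q=\|q(t)\|^2-1-4(t-1.4),\qquad\Lambda=(q_1(t)-1)h_1+q_2(t)h_2+q_3(t)h_3.$$
We show that $Q+2\Lambda>0$ in each of four cases. We use that $h$ is an average of vectors $q(t')$ with $t'\le t$.

*Case 1: $t=1.4+u$ with $0<u\le0.6$.* Here $Q=u^2-2u$ and $\Lambda=u\|h\|_1\ge u$. So $Q+2\Lambda\ge u^2>0$.

*Case 2: $t=2+1.4u$ with $0\le u\le1$.* Here $q(t)=(1.6+0.9u,\,u,\,0)$ and $Q=-0.84-2.72u+1.81u^2$. Also,
$$\frac{h_2}{\|h\|_1}\le\frac u{1.6+1.9u}\le0.1+0.25u,$$
where the last step is equivalent to $0.16-0.41u+0.475u^2\ge0$. Hence $\Lambda\ge(0.6+0.9u)\|h\|_1-0.6h_2\ge0.54+0.75u$. So $Q+2\Lambda\ge0.24-1.22u+1.81u^2>0$.

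*Case 3: $t=3.4+u$ with $0\le u\le0.6$.* Here $q(t)=(2.5,\,1+u,\,0)$ and $Q=-1.75-2u+u^2$. Since $h_1\ge h_2$, we have $\Lambda\ge\min\{1.5,\,1.25+u/2\}\ge1.25+u/3$. So $Q+2\Lambda\ge0.75-\frac43u+u^2>0$.

*Case 4: $t=4+1.4u$ with $0\le u\le1$.* Here $q(t)=(2.5+0.35u,\,1.6+0.9u,\,u)$ and $Q=-2.59-0.97u+1.9325u^2$. Whenever $q_3(t')>0$, we have $\|q(t')\|_1>4$, so $h_3\le\frac u4\|h\|_1$. Hence $\Lambda\ge(1.5+0.35u)\|h\|_1-1.5h_3\ge1.5-0.025u$. So $Q+2\Lambda\ge0.41-1.02u+1.9325u^2>0$.

Each quadratic whose sign is asserted in Cases 2–4 has negative discriminant. The contradiction proves $\|h\|_1\le1$. ∎

### A.2 Proof of Theorem 3.1

Replacing $f$ by $Lf(\cdot/L)$ leaves gradient values unchanged and replaces $(L,\Delta)$ by $(1,L\Delta)$. So we assume $L=1$.

**Step 1: Construction.** Choose $\delta>0$ such that $R+\delta^2<2\Delta$ and $r^2-3\delta^2>(1-\eta)^2r^2$. Put $M=\lfloor R/\delta^2\rfloor+1$ and $\rho^2=r^2-2\delta^2$. Then $R<M\delta^2<2\Delta$.

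For $\tau>0$, put $a_j=1-(M-j)\tau$ for $0\le j\le M$, and $\omega=\tau\delta^2/8$. Fix $\tau$ so small that $a_0>0$ and
$$a_0^2(r^2-3\delta^2)\ge(1-\eta)^2r^2,\qquad\tfrac12M\delta^2+\tfrac12M\tau r^2+\omega<\Delta.\tag{6}$$
Parameters $\kappa,\beta\in(0,\frac12)$ will be taken small, and then $d$ large. None of these choices will depend on the optimizer.

Let $V$ be the complete binary tree of depth $M$ with root $o$, and let $|v|$ be the depth of $v$. Let $E$ be a Euclidean space with an orthonormal basis consisting of a vector $e_u$ for each internal node $u$ and vectors $n_1,\dots,n_N$. For the children $u^\pm$ of $u$, define
$$q_o=0,\qquad q_{u^\pm}=q_u\pm\delta e_u.$$
Thus $\|q_v\|^2=|v|\delta^2<2\Delta$.

Let $W\colon E\to\mathbb R^d$ have independent $\mathcal N(0,1/d)$ entries, and put $p_v=Wq_v$. Independently, draw each $\omega_v$ uniformly from $[0,\omega]$. Define
$$D_v(\theta)=\|\theta\|^2-2\langle p_v,\theta\rangle+\|q_v\|^2,\qquad\ell_v(\theta)=\frac{a_{|v|}}2\left(D_v(\theta)-\rho^2\right)-\frac{\delta^2}2\sum_{j=1}^{|v|}a_j+\omega_v.$$
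Then $\nabla\ell_v(\theta)=a_{|v|}(\theta-p_v)$, and direct substitution gives
$$\ell_{u^\pm}(\theta)-\ell_u(\theta)=\frac\tau2\left(D_u(\theta)-\rho^2\right)\mp a_{|u|+1}\delta\langle We_u,\theta\rangle+\omega_{u^\pm}-\omega_u.\tag{7}$$

Let $\Phi\colon\mathbb R^V\to\mathbb R$ be the convolution of $t\mapsto\min_vt_v$ with an even $C^\infty$ probability density supported in $[-\beta,\beta]^V$. Then $\Phi$ is smooth and concave, its gradient is a probability vector, and $|\Phi-\min|\le\beta$. Moreover, $\Phi(t)=t_v$ whenever $t_v<t_u-2\beta$ for all $u\ne v$. Set
$$f(\theta)=\Phi\big((\ell_v(\theta))_{v\in V}\big).$$

The vectors $-\sigma Wn_i$ are independent $\mathcal N(0,\sigma^2I/d)$ vectors and are independent of $f$. We use the $i$-th as the noise in the $i$-th answer.

**Step 2: The function is admissible.** The chain rule and the concavity of $\Phi$ give $\nabla^2f\preceq\sum_v(\partial_v\Phi)\,a_{|v|}I\preceq I$. So (C1′) holds.

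Let $\mathcal E_0$ be the event that $|\|p_v\|^2-\|q_v\|^2|\le2\kappa\Delta$ for all $v$. On this event $D_v\ge-2\kappa\Delta$, and therefore
$$f(0)\le-\tfrac12a_0\rho^2+\omega+\beta,\qquad\inf f\ge-\tfrac12\rho^2-\kappa\Delta-\tfrac12M\delta^2-\beta.$$
By (6), the gap is at most $\Delta$ when $\kappa$ and $\beta$ are small. On $\mathcal E_0$ we also have, for $v\ne o$,
$$\ell_v(\theta)-\ell_o(\theta)\ge\tfrac\tau2\|\theta\|^2-2\sqrt\Delta\,\|\theta\|-r^2-\omega.$$
Hence there is $X$, independent of $\kappa,\beta,d$, such that the root is the unique minimizer of $v\mapsto\ell_v(\theta)$ whenever $\|\theta\|>X$.

The distribution in the theorem is the law of $f$ given $\mathcal E_0$. This conditioning does not affect the noise. It suffices to prove the conclusion on an event $\mathcal E\subset\mathcal E_0$ of unconditional probability at least $1-\eta$.

**Step 3: A good event.** Fix $0\le n\le N$ and nodes $v_1,\dots,v_n$. Put
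$$y_i=a_{|v_i|}q_{v_i}+\sigma n_i,\qquad Y=\operatorname{span}\{y_1,\dots,y_n\},$$
and let $P_Y$ be the orthogonal projection onto $Y$. Consider the *virtual run* in which the $i$-th query $\theta^i$ is answered by $a_{|v_i|}\theta^i-Wy_i$ for $i\le n$.

If an iteration starts after exactly these $n$ answers, let $\theta$ be one of the at most $N+1$ points proposed in it. This point is a function of the seed and $WP_Y$. Since $Y$ is deterministic, $\theta$ is independent of $WP_{Y^\perp}$ and of $(\omega_v)$. Consider the conditions
$$|\langle Wz,\theta\rangle|\le\kappa\|z\|\|\theta\|\quad\text{for all }z\in Y^\perp,\tag{8}$$
$$|\ell_u(\theta)-\ell_v(\theta)|>2\beta\quad\text{for all }u\ne v.\tag{9}$$
Given $\theta$, the mean of $\|P_{Y^\perp}W^\top\theta\|^2$ is at most $\|\theta\|^2\dim E/d$. So (8) fails with probability at most $\dim E/(d\kappa^2)$. Given $W$ and the seed, the offsets are still uniform, so (9) fails with probability at most $4\beta|V|^2/\omega$.

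Let $\mathcal E$ be the event that $\|W^\top W-I\|\le\kappa$ and that (8) and (9) hold for all such points in all virtual runs. There are at most $(N+1)^2|V|^N$ points. Hence $\mathbb P(\mathcal E)\ge1-\eta$ for small $\beta$ and large $d$. Clearly $\mathcal E\subset\mathcal E_0$.

From now on we work on $\mathcal E$. At a point satisfying (9), call the unique minimizer $v$ of $\ell_v(\theta)$ its *label*. Near that point, $f=\ell_v$. By induction on the iterations, the actual run is the virtual run for its own sequence of labels.

Let $Y_k$ be the span of the $y_i$ from iterations before $k$. Every point proposed in iteration $k$ then satisfies (9), and satisfies (8) with $Y=Y_k$.

**Step 4: Internal labels give large gradients.** Suppose that the label $u$ of $\theta$ is internal. The left side of (7) is nonnegative for both signs. Averaging the two gives $D_u(\theta)\ge\rho^2-2\omega/\tau=\rho^2-\delta^2/4$. For small $\kappa$,
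$$\|\theta-p_u\|^2\ge D_u(\theta)-2\kappa\Delta\ge r^2-3\delta^2.$$
By (6), $\|\nabla f(\theta)\|\ge(1-\eta)r$.

**Step 5: The unknown part of a label has norm at most $r$.** Let $U_k$ be the set of strict ancestors of labels from iterations before $k$. It is closed under taking ancestors. If an internal node $u$ is not in $U_k$, then $e_u\perp Y_k$. We claim that
$$\operatorname{dist}(q_{w^\pm},Y_k)\le r\qquad\text{for all }w\in U_{k+1}.\tag{10}$$

We use induction on $k$, starting from $U_0=\emptyset$. For $w\in U_k$, the claim follows from the previous step of the induction and $Y_{k-1}\subset Y_k$.

Let $w\in U_{k+1}\setminus U_k$. Then $w$ is a strict ancestor of the label $v$ of some point $\theta$ in iteration $k$. Let $u$ be the parent of $v$. No node on the path from $w$ to $u$ is in $U_k$. In particular, $e_u\perp Y_k$. Also $\|\theta\|\le X$, because $v\ne o$. Since $\ell_v(\theta)\le\ell_u(\theta)$, (7) and (8) give
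$$D_u(\theta)\le\rho^2+\delta^2/4+2\delta\kappa X/\tau.$$

Write $q_u=y+z$ with $y\in Y_k$ and $z\perp Y_k$. By (8) and $\|W^\top W-I\|\le\kappa$,
$$D_u(\theta)=\|\theta-Wy\|^2+\|y\|^2-\|Wy\|^2-2\langle Wz,\theta\rangle+\|z\|^2\ge\|z\|^2-2\kappa\Delta-2\kappa X\sqrt{2\Delta}.$$
For small $\kappa$, the last two displays imply $\operatorname{dist}(q_u,Y_k)^2=\|z\|^2\le\rho^2+\delta^2=r^2-\delta^2$.

The basis vectors of the nodes from $w$ to $u$ are orthogonal to $Y_k$ and to $q_w$. Therefore
$$\operatorname{dist}(q_{w^\pm},Y_k)^2=\operatorname{dist}(q_w,Y_k)^2+\delta^2\le\operatorname{dist}(q_u,Y_k)^2+\delta^2\le r^2.$$
This proves (10). In particular, every label $v$ in iteration $k$ satisfies $\operatorname{dist}(q_v,Y_k)\le r$.

**Step 6: The known part grows slowly.** Let $\Pi_k=\max_{w\in V}\|P_{Y_k}q_w\|^2$, so that $\Pi_0=0$. We claim that
$$\Pi_{k+1}\le\Pi_k+\gamma_r(b_k).\tag{11}$$

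Take $w$ attaining $\Pi_{k+1}$. If the path from the root to $w$ leaves $U_{k+1}$, replace $w$ by the first node of that path outside $U_{k+1}$. This changes $q_w$ by a vector orthogonal to $Y_{k+1}$. So we may assume that $w$ is the root or a child of a node in $U_{k+1}$. By (10), $z:=P_{Y_k^\perp}q_w$ has norm at most $r$.

For each of the $b_k$ queries $i$ in iteration $k$, put $z_i=a_{|v_i|}P_{Y_k^\perp}q_{v_i}$. Then $\|z_i\|\le r$. The corresponding vectors $n_i$ are orthogonal to $Y_k$ and to every $q_v$, and hence to $z$ and to every $z_j$.

A unit vector in $Y_{k+1}\cap Y_k^\perp$ has the form $y=\sum_it_i(z_i+\sigma n_i)$. Put $\bar z=\sum_it_iz_i$. The Cauchy–Schwarz inequality gives $\|\bar z\|^2\le b_kr^2\sum_it_i^2$, so
$$1=\|\bar z\|^2+\sigma^2\sum_it_i^2\ge\|\bar z\|^2\left(1+\frac{\sigma^2}{b_kr^2}\right).$$
It follows that $\langle q_w,y\rangle^2=\langle z,\bar z\rangle^2\le r^2\|\bar z\|^2\le\gamma_r(b_k)$. Thus the projection of $q_w$ onto $Y_{k+1}\cap Y_k^\perp$ has squared norm at most $\gamma_r(b_k)$, which proves (11).

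Finally, let $k$ satisfy the condition of the theorem, and let $v$ be a label in iteration $k$. Steps 5 and 6 give
$$|v|\delta^2=\|q_v\|^2\le r^2+\Pi_k\le R<M\delta^2.$$
So $v$ is internal, and Step 4 completes the proof. ∎

### A.3 Proof of Theorem 3.2

(i) The left side of (2) increases continuously from $0$ to $\infty$, so $\epsilon_*$ exists and is unique. For $r<\epsilon_*$, apply Theorem 3.1 with $R=r^2+\sum_k\gamma_r(b_k)<2L\Delta$. For every optimizer, some function then has $\mathbb E\|\nabla f(\hat\theta)\|\ge(1-\eta)^2r$. Letting $\eta\to0$ and $r\to\epsilon_*$ gives the lower bound.

For the upper bound we follow [1, 2]. Put $w_k=\alpha_k(1-L\alpha_k/2)$ for $k<K$, and $w_K=1/(2L)$. Conditions (C1′) and (C2) give
$$w_k\,\mathbb E\|\nabla f(\theta_k)\|^2\le\mathbb E[f(\theta_k)-f(\theta_{k+1})]+\frac{L\alpha_k^2\sigma^2}{2b_k}\qquad(k<K).$$
Applying (C1′) to the step $-\nabla f(\theta_K)/L$ gives $w_K\|\nabla f(\theta_K)\|^2\le f(\theta_K)-\inf f$. Our choice of $\alpha_k$ satisfies
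$$w_k\epsilon_*^2-\frac{L\alpha_k^2\sigma^2}{2b_k}=\frac{\gamma_{\epsilon_*}(b_k)}{2L}.$$
Summing and using (2), we obtain $\sum_{k=0}^Kw_k\left(\mathbb E\|\nabla f(\theta_k)\|^2-\epsilon_*^2\right)\le0$. Output $\theta_k$ with probability proportional to $w_k$. Jensen's inequality gives precision $\epsilon_*$.

(ii) By (i), precision $\epsilon$ is attainable if and only if $\epsilon^2+K\gamma_\epsilon(b)\ge2L\Delta$. This is the inequality $K\ge K_0(1+B/b)$.

(iii) If (3) fails, then $\epsilon^2+K\gamma_\epsilon(N/K)<2L\Delta$. By continuity, $R:=r^2+K\gamma_r(N/K)<2L\Delta$ for some $r>\epsilon$. Since $\gamma_r$ is concave and increasing with $\gamma_r(0)=0$, every run satisfies $\sum_k\gamma_r(b_k)\le K\gamma_r(N/K)$. Theorem 3.1 with $(1-\eta)^2r>\epsilon$ now contradicts precision $\epsilon$. ∎

### A.4 Proof of Theorem 3.3

Put $s_i=\sigma_i^2/b$ and $g_i(v)=v^2/(2L_i(v+s_i))$. We have $g_i'(0)=0$ and $g_i'(v)>0$ for $v>0$. Hence all coordinates of the minimizer are positive, and the derivatives $g_i'(v_i)$ share a common value $\lambda>0$. Direct calculation gives
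$$\lambda=g_i'(v_i)=\alpha_i\left(1-\frac{L_i\alpha_i}2\right),\qquad g_i(v_i)=\lambda v_i-\frac{L_i\alpha_i^2s_i}2.$$
The blockwise descent inequality therefore yields
$$\mathbb E[f(\theta_k)-f(\theta_{k+1})]\ge\lambda\,\mathbb E\|\nabla f(\theta_k)\|^2-\sum_i\frac{L_i\alpha_i^2s_i}2=\lambda\left(\mathbb E\|\nabla f(\theta_k)\|^2-\epsilon^2\right)+\Gamma.$$
If $K\Gamma\ge\Delta$, summing shows that a uniformly chosen iterate among $\theta_0,\dots,\theta_{K-1}$ has precision $\epsilon$.

Conversely, suppose that $K\Gamma<\Delta-\epsilon^2/(2\min_iL_i)$. Then $\sum_i(v_i/(2L_i)+Kg_i(v_i))<\Delta$. So we can choose $r_i^2>v_i$ and $\Delta_i$ with $\sum_i\Delta_i=\Delta$ and
$$R_i:=r_i^2+\frac{Kr_i^4}{r_i^2+s_i}<2L_i\Delta_i.$$
Draw independent functions $f_i$ from Theorem 3.1 with these parameters. Let $f(\theta)=\sum_if_i(\theta^{(i)})$, with an independent Gaussian oracle in each block.

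An optimizer for $f$ is an optimizer for $f_i$ if the other blocks are counted as part of its seed. Hence, with probability at least $1-m\eta$, we have $\|\nabla f(\hat\theta)\|^2\ge(1-\eta)^2\sum_ir_i^2$. Since $\sum_ir_i^2>\epsilon^2$, taking $\eta$ small rules out precision $\epsilon$. ∎

### A.5 Proof of Theorem 3.4

Fix $\eta\in(0,\frac12)$, an integer $T\ge6/\eta^3$, and $s\ge1$. Suppose that
$$3K<T\qquad\text{or}\qquad Kb\le(1-\eta)Ts.\tag{12}$$
We construct a random function with a $(1+\eta)$-Lipschitz gradient and gap at most $2T$, and an oracle of variance at most $s+1$. With probability at least $1-\eta$, all proposed points will have gradient norm at least $1-\eta$. We take $S$ large, then $\kappa$ small, and then $d$ large.

**Step 1: The function.** Take $F$ and $h$ from Lemma A.1. Let $U\in\mathbb R^{d\times T}$ have uniformly random orthonormal columns $u_1,\dots,u_T$. Define
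$$\varrho(\theta)=\frac\theta{\sqrt{1+\|\theta\|^2/S^4}},\qquad x=U^\top\varrho(\theta),\qquad f(\theta)=F(x)+\frac{\|\theta\|^2}{2S}.$$
We have $\|\varrho\|\le S^2$. The Jacobian $J$ of $\varrho$ is symmetric, has norm at most $1$, and satisfies $J(0)=I$. By scaling, it is $O(S^{-2})$-Lipschitz with an absolute constant. Since
$$\nabla f(\theta)=-J(\theta)Uh(x)+\theta/S$$
and $\|h\|\le3\sqrt T$, the gradient is $(1+\eta)$-Lipschitz for large $S$. The gap is at most $2T$.

We claim that
$$|x_T|\le\kappa\quad\Longrightarrow\quad\|\nabla f(\theta)\|\ge1-\eta.\tag{13}$$
If $\|\theta\|\ge(3\sqrt T+1)S$, then $\|\nabla f(\theta)\|\ge1$. Otherwise, for large $S$, we have $\|J-I\|=O(\sqrt T/S)$ and $U^\top\theta=cx$ with $1\le c\le2$. Parts (a)–(c) of the lemma then give
$$\|-Uh(x)+\theta/S\|^2\ge(1-\kappa)^2-72T/S.$$
This proves (13) for large $S$ and small $\kappa$.

**Step 2: The oracle.** Let $k(x)$ be the largest $j$ with $|x_j|>\kappa$, or $0$ if there is none. Obtain $\bar x$ from $x$ by setting the coordinates beyond $k(x)$ to zero. Draw $\xi$ uniformly from $[0,s]$ and, independently, $\zeta\sim\mathrm{Bernoulli}(\kappa)$. With $e_j$ the standard basis of $\mathbb R^T$, put
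$$\hat h(x)=\sum_{j\le k(x)}h_j(\bar x)e_j+s\sum_{j>k(x)}\mathbf 1[\xi<h_j(\bar x)]e_j+\frac\zeta\kappa\big(h(x)-h(\bar x)\big).$$
By parts (a) and (d) of the lemma, $\hat h(x)$ has mean $h(x)$. Its variance is at most
$$s\sum_{j>k(x)}h_j(\bar x)+\frac{\|x-\bar x\|^2}\kappa\le s+\kappa T\le s+1.$$
The oracle for $f$ returns $-J(\theta)U\hat h(x)+\theta/S$. It is unbiased and obeys the same variance bound.

**Step 3: Progress.** Consider a virtual run with a counter $P$, initially $0$. In each iteration, the oracle uses $\zeta=0$, and it sets the coordinates of $x$ beyond $P$ to zero before computing $\hat h$. After the iteration, $P$ becomes the largest index of a nonzero coordinate in any $\hat h$ so far.

By Lemma A.1(d), the $i$-th query produces a vector $\hat h$ supported on the first $P+I_i$ coordinates, where
$$I_i=\sum_{j>k(x)}\mathbf 1[\xi<h_j(\bar x)]\in\{0,1,2,3\}.$$
Given $U$ and the past, $I_i$ has mean at most $1/s$. The final counter is at most $\min\{3K,\sum_iI_i\}$.

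In the first case of (12), the final counter is less than $T$. In the second case, the conditional means of the $I_i$ sum to at most $(1-\eta)T$, and the associated martingale has variance at most $3Kb/s\le3T$. Chebyshev's inequality gives
$$\mathbb P(P\ge T)\le\frac3{\eta^2T}\le\frac\eta2.$$

We now compare the virtual run with the actual one. Consider the start of any virtual iteration. The event $P=j$, and the points proposed on that event, are determined by the seed, the variables $\xi$, and $u_1,\dots,u_j$. Given these, each later column is uniform on the unit sphere orthogonal to $u_1,\dots,u_j$. So for $l>j$, a proposed point has $|x_l|>\kappa$ with conditional probability at most $S^4/(\kappa^2(d-T))$.

If this never happens and all the actual variables $\zeta$ are zero, the two runs coincide. The exceptional probability is at most
$$Kb\kappa+\frac{(Kb+1)TS^4}{\kappa^2(d-T)},$$
which is at most $\eta/2$ for small $\kappa$ and large $d$. Hence, with probability at least $1-\eta$, every proposed point has $|x_T|\le\kappa$, and (13) applies.

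**Step 4: Scaling.** Put $\lambda=\epsilon/(1-\eta)^3$ and
$$T=\left\lfloor\frac{L\Delta}{2(1+\eta)\lambda^2}\right\rfloor,\qquad s=\frac{\sigma^2}{\lambda^2}-1,\qquad\tilde f(\theta)=\frac{(1+\eta)\lambda^2}L\,f\!\left(\frac{L\theta}{(1+\eta)\lambda}\right).$$
For all sufficiently small $\epsilon$, independently of $b$, we have $T\ge6/\eta^3$ and $s\ge1$. The function $\tilde f$ satisfies (C1) and has gap at most $\Delta$. The oracle multiplied by $\lambda$ satisfies (C2).

Under (12), every optimizer has $\mathbb E\|\nabla\tilde f(\hat\theta)\|\ge(1-\eta)^2\lambda>\epsilon$ for some $U$. Therefore
$$\mathcal K_\epsilon(b)\ge T\max\left\{\frac13,\frac{(1-\eta)s}b\right\}.$$
Letting $\epsilon\to0$ and then $\eta\to0$ proves the lower bounds. The upper bound follows from $\mathcal K_\epsilon(1)\le\mathcal K'_\epsilon(1)$ and Theorem 3.2(ii). ∎
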